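# Subspace Correction for Multigroup Eigenvalue Problems at a Rate Independent of the Dominance Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract:** We apply subspace correction to the principal eigenvalue of non-self-adjoint cooperative elliptic systems, such as the multigroup diffusion criticality problem, with Neumann or Robin boundary conditions. The Lagrange finite elements need not satisfy a maximum principle. A step consists of independent scalar subdomain solves and one sparse coarse eigenproblem with a bounded number of unknowns per subdomain. We assume that the coefficients are uniformly bounded, absorbing and coupled on a length scale $\ell$, that the subdomain size is a fixed small fraction of $\ell$, and that the mesh and the local coarse spaces reach a fixed accuracy on that scale. The eigenvalue error then obeys a geometric bound from the first step, and no initial guess is needed. The bound is independent of the meshsize, the size of the domain, the dominance ratio and the condition number of the eigenvalue.

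## 1.1 Introduction

Two-level Schwarz methods solve elliptic source problems at a rate determined by local data. For eigenvalue problems the usual estimates also involve a global quantity, the gap next to the wanted eigenvalue. This gap closes when the domain grows or consists of weakly coupled parts. The standard example is the criticality problem of a large reactor, whose dominance ratio $|\lambda_1/\lambda_2|$ is close to one. That problem is a non-self-adjoint system, so there is no Rayleigh quotient to minimize. Our aim is to show that subspace correction can still converge globally at a rate that depends only on local data.

Schwarz methods that minimize the Rayleigh quotient go back to Kaschiev [Kas88] and Malyasov [Mal92], and were studied further by Lui [Lui00]. Chan and Sharapov [CS96], [CS02] added a coarse grid. They stated global convergence of the one-level method from positive vectors, and an asymptotic two-level rate independent of the meshsize and of the number of subdomains. Hassan, Stamm and Theisen [HST26] recently gave a general framework for such energy-minimizing methods. Multigrid and two-level eigensolvers are analyzed in [Hac79], [CMM97], [WX18] and [LWX24], and weaker conditions on the starting vector are given in [AKSV24]. In the rate estimates of these analyses, the separation of the wanted eigenvalue or cluster enters either the rate or the required coarse meshsize.

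The closest result for a vanishing gap is due to Theisen and Stamm [TS24]. They treat self-adjoint periodic Schrödinger operators on expanding domains, where a cell problem supplies both a shift and a coarse space. For nonnegative matrices there is also the gap-independent algorithm of [AJSS19], which needs the sign structure and whose cost depends on the conditioning of the eigenvectors. Huang [Hua13] proves that the discrete principal eigenvalue is real and simple when the stiffness matrix is an irreducible M-matrix, and gives an example where it is complex otherwise.

In reactor computations, coarse problems built from the current iterate have been used since the coarse mesh rebalancing of Wachspress [Wac66]. The convergence studies of this idea known to us are experimental, use Fourier analysis of a linearization ([ZKX17], [Yee18]), or are local [FHK].

In this work we prove a global rate, independent of the dominance ratio, for a method of this family. It keeps the local forward and adjoint corrections as separate coarse basis functions, next to fixed local spaces of the type introduced by Babuška and Lipton [BL11]. In place of the minimum principle we use a discrete form of the logarithmic identity behind the Donsker–Varadhan formula [DV75]. This bounds the error from one side only. The other side is obtained by measuring all earlier iterates against the latest one.

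The result does not cover Dirichlet conditions, or classical rebalancing with one unknown per cell. The constants are not explicit, and we do not estimate the cost of solving the coarse eigenproblem.

## 1.2 Subspace correction for criticality problems

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected polyhedral domain. We look for the smallest positive eigenvalue $\lambda=1/k_{\rm eff}$ of

$$-\operatorname{div}(a_g\nabla u_g-b_gu_g)+\sum_{g'=1}^mP_{gg'}u_{g'}=\lambda\sum_{g'=1}^mF_{gg'}u_{g'},\qquad g=1,\dots,m, \tag{1.1}$$

with $(a_g\nabla u_g-b_gu_g)\cdot n+\gamma_gu_g=0$ on $\partial\Omega$. The matrix $P$ describes removal and scattering, and $F$ describes fission. Distances are measured along paths in $\bar\Omega$, and $B(x,r)\subset\bar\Omega$ is the corresponding ball.

**Assumption 1** *There are $\ell>0$ and $\Lambda\ge1$ with the following properties.*

1. *In the Euclidean ball of radius $\ell$ about each boundary point, $\Omega$ is the region above a graph with Lipschitz constant at most $\Lambda$. The coefficients are measurable, $a_g$ is symmetric, and*
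$$\Lambda^{-1}I\le a_g\le\Lambda I,\qquad |b_g|,|\gamma_g|\le\Lambda\ell^{-1},\qquad |\operatorname{div}b_g|,|P_{gg'}|,|F_{gg'}|\le\Lambda\ell^{-2},\qquad\gamma_g\ge0 .$$
2. *$F_{gg'}\ge0$, $P_{gg'}\le0$ for $g\ne g'$, and $\sum_gP_{gg'}\ge\Lambda^{-1}\ell^{-2}$.*
3. *On every ball $B(x,\ell)$ some entry of $F$ has mean at least $\Lambda^{-1}\ell^{-2}$. The pairs $g\neq g'$ for which $F_{gg'}-P_{gg'}$ has mean at least $\Lambda^{-1}\ell^{-2}$ on this ball form a strongly connected directed graph on the groups.*

All of these conditions are local. They allow two cores separated by a long subcritical zone containing some fuel, where the gap is exponentially small. They also allow convection along a long channel, where the eigenvalue can be exponentially ill conditioned.

Let $V_h\subset H^1(\Omega)$ be a Lagrange space of fixed degree on a shape-regular quasi-uniform simplicial mesh of size $h$. Put

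$$a(u,w)=\sum_g\int_\Omega a_g\nabla u_g\cdot\nabla w_g,\qquad A_\mu=a+k_\mu,$$

$$k_\mu(u,w)=\sum_g\Big(\int_{\partial\Omega}\gamma_gu_gw_g-\int_\Omega u_g\,b_g\cdot\nabla w_g\Big)+\int_\Omega w^T(P-\mu F)u .$$

The discrete problem is to find $\lambda_h$ and nonzero $u_h,u_h^*\in V_h^m$ with

$$A_{\lambda_h}(u_h,w)=0=A_{\lambda_h}(w,u_h^*)\qquad\text{for all }w\in V_h^m. \tag{1.2}$$

A constant is called *structural* if it depends only on $d$, $m$, $\Lambda$, the degree, and the shape regularity and quasi-uniformity of the mesh.

We take the subdomain size $H$ as the unit of length, so that from now on $\ell$ is the ratio $\ell/H$. We assume $h\le1/4$. Let $x_1,\dots,x_J$ be a maximal 1-separated subset of $\bar\Omega$, and set

$$\omega_i=B(x_i,3),\qquad\Omega_i=B(x_i,5),\qquad V_i=\{w\in V_h:\ w=0\text{ outside }\Omega_i\}.$$

Let $\theta_i\ge0$ be a continuous piecewise linear partition of unity with $\theta_i=0$ outside $B(x_i,2)$ and $|\nabla\theta_i|$ bounded by a structural constant.

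We write $\|\cdot\|_D$ for the $H^1(D)$ norm. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the inner product and norm of $L^2(\Omega)\times L^2(\partial\Omega)$, and $|\cdot|_D$ for the part of this norm in $D$. Integration by parts gives

$$k_\mu(u,w)=\langle K_\mu u,w\rangle=\langle u,K_\mu^*w\rangle,$$

where $K_\mu$ and $K_\mu^*$ are local operators, bounded on $H^1$.

Let $s(u,w)=a(u,w)+\int_\Omega u\cdot w$, and let $s_g$ be its part in group $g$. Given approximations $\sigma,u,u^*$, the local corrections $d_i,d_i^*\in V_i^m$ are defined by

$$s(d_i,w)=-A_\sigma(u,w),\qquad s(d_i^*,w)=-A_\sigma(w,u^*)\qquad\text{for all }w\in V_i^m. \tag{1.3}$$

These are scalar positive definite problems, one for each group, and their matrices never change.

## 1.3 Coarse correction and the two-level method

The coarse problem is posed on families of local functions. Indices $\alpha=(i,g)$ and $\beta=(j,g')$ denote a subdomain and a group. Let $\hat V$ be the Hilbert sum of the spaces $V_h|_{\omega_i}$ over all $\alpha$, with the norms $\|\cdot\|_\alpha=\|\cdot\|_{\omega_i}$. Define

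$$(Ry)_\alpha=y_g|_{\omega_i},\qquad (Tv)_g=I_h\sum_i\theta_iv_{(i,g)},$$

where $I_h$ is nodal interpolation. Both maps are local and bounded in $H^1$ (see [TW05, Ch. 3]), and $TR=I$. Set

$$Q(v,w)=a(Tv,Tw)+(v-RTv,\,w-RTw)_{\hat V},\qquad B_\mu(v,w)=Q(v,w)+k_\mu(Tv,Tw). \tag{1.4}$$

Thus $B_\mu=B_0-\mu\hat F$ with $\hat F(v,w)=\int_\Omega(Tw)^TF\,Tv$.

The second term of $Q$ penalizes disagreement on the overlaps. Testing with $w=v-RTv$ shows that every right or left null vector of $B_\mu$ on $\hat V$ has the form $Ry$. The pencil (1.4) on $\hat V$ is therefore equivalent to (1.2).

We start from fixed local spaces $X_\alpha\subset V_h|_{\omega_i}$ that contain the constants.

**Algorithm 1 (Two-level subspace correction)**

> Set $W^0=\bigoplus_\alpha X_\alpha$.
>
> **for** $k=0,1,\dots$
>
> - Find the smallest positive eigenvalue $\sigma_k$ of the pencil $B_\mu$ on $W^k$, with right and left eigenvectors $u^k,u^{k*}$.
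> - For $i=1:J$, in parallel, solve (1.3) for $\sigma_k,Tu^k,Tu^{k*}$ with relative $H^1$ error at most $\varepsilon$.
> - Set $W^{k+1}_\alpha=X_\alpha+\operatorname{span}\{(Tu^k+d_i)_g|_{\omega_i},\ (Tu^{k*}+d_i^*)_g|_{\omega_i}\}$ and $W^{k+1}=\bigoplus_\alpha W^{k+1}_\alpha$.
>
> **end**

The mesh and the spaces $X_\alpha$ have to approximate solutions of the scalar problems on the scale $H$.

**Assumption 2** *For every group $g$ the following hold.*

1. *If $s_g(y,w)=\langle f,w\rangle$ for all $w\in H^1(\Omega)$, then the Galerkin solution $y_h\in V_h$ satisfies $\|y-y_h\|_\Omega\le\varepsilon_h|f|$.*
2. *If $y\in V_h$ and $|s_g(y,w)|\le N|w|$ for all $w\in V_i$, then $\inf_{x\in X_{(i,g)}}\|y-x\|_{\omega_i}\le\varepsilon(\|y\|_{\Omega_i}+N)$.*

This assumption involves none of $b_g$, $\gamma_g$, $P$, $F$, and hence not the spectrum of (1.1). Part 1 holds for small $h$ by compactness. Under a uniform $H^{1+t}$ regularity estimate it holds with $\varepsilon_h=O((h/H)^t)$. Part 2 can always be arranged, by Lemma 1 below.

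**Theorem 1** *There is a structural constant $\ell_0$ with the following property. For each ratio $\ell/H\ge\ell_0$ there are $\varepsilon_0>0$ and $C$, depending only on this ratio and on the structural data, such that $C\varepsilon_0^2\le1/2$ and the following holds under Assumptions 1 and 2 with $\varepsilon,\varepsilon_h\le\varepsilon_0$.*

*Problem (1.2) and all the coarse problems have a smallest positive eigenvalue, and it is algebraically simple. Let $\lambda_h$ be this eigenvalue of (1.2). Then for every $k\ge0$,*

$$|\sigma_k-\lambda_h|\le(C\varepsilon^2)^{k+1},\qquad\sum_{i=1}^J\pi_i\min_{c\in\mathbb R}\frac{\|u_h-c\,Tu^k\|^2_{\omega_i}}{\|u_h\|^2_{\omega_i}}\le(C\varepsilon^2)^{k+1}. \tag{1.5}$$

*The weights $\pi_i$ have sum one and are proportional to $\|u_h\|_{\omega_i}\|u_h^*\|_{\omega_i}$. The second estimate also holds for the adjoint vectors.*

So a fixed local accuracy gives an error $2^{-k-1}$, whatever $h$, $\Omega$, $J$ and the dominance ratio are. The first coarse problem need not separate $\lambda_h$ from the other eigenvalues. If the scalar problems (1.3) are solved by a uniformly convergent multigrid method, a step costs $O(\dim V_h)$ operations plus one sparse eigenproblem of order $O(|\Omega|/H^d)$.

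For a single equation the dependence on $\ell/H$ can be removed.

**Corollary 1** *Let $m=1$ and $F=1$, and assume only part 1 of Assumption 1, without the bound on $F$. Let Algorithm 1 select the smallest real eigenvalue, and let $\lambda_h$ be the smallest real eigenvalue of (1.2). There are structural $\ell_0,\varepsilon_0,C$ such that, if $\ell/H\ge\ell_0$ and Assumption 2 holds with $\varepsilon,\varepsilon_h\le\varepsilon_0$, then $|\sigma_k-\lambda_h|\le H^{-2}(C\varepsilon^2)^{k+1}$ in the original units.*

*Proof.* Apply Theorem 1 with $4\Lambda^3$, $\ell_0$, $P+3\Lambda^3\ell_0^{-2}$ and $\ell_0^{-2}$ in place of $\Lambda$, $\ell$, $P$ and $F$. This is an affine change of the spectral parameter, and it leaves the iteration unchanged. The new form $B_\mu$ is coercive for $\mu\le0$, so all its real eigenvalues are positive. ∎

The local spaces can be computed by one symmetric local eigenproblem for each $\alpha$. The following bound on their dimension is crude.

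**Lemma 1** *Part 2 of Assumption 2 can be satisfied with $\dim X_\alpha\le C\varepsilon^{-4d}$, where $C$ is structural.*

*Proof.* Give $V_h|_{\Omega_i}$ the Hilbert norm $(\|y\|_{\Omega_i}^2+N(y)^2)^{1/2}$, where $N(y)$ is the best constant $N$. Let $X_\alpha$ be spanned by $1$ and by the left singular vectors, with singular value above $\varepsilon$, of the restriction map into $H^1(\omega_i)$. If $h\ge c\varepsilon^2$, the bound follows from $\dim V_h|_{\omega_i}\le Ch^{-d}$.

Otherwise let $y$ have unit norm. Let $\chi$ be a piecewise linear cutoff, equal to one on $\omega_i$ and supported in $B(x_i,4)$, and put $w=I_h(\chi^2y)$. Then $\|w-\chi^2y\|_\Omega\le Ch$. With $t=\|y\|_{L^2(B(x_i,4))}$, the trace inequality gives $|w|\le Ct^{1/2}$. Hence

$$\|y\|^2_{\omega_i}\le C(s_g(y,\chi^2y)+t)\le C(t^{1/2}+h).$$

If $y$ has mean zero on each of $O(r^{-d})$ balls of radius $r$ covering $B(x_i,4)$, then $t\le Cr$. Take $r=c\varepsilon^4$ and apply the min-max principle. ∎

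## 1.4 Alternative formulation in relative variables

We now rewrite the pencil relative to a pair of approximately positive vectors. The constants are chosen in this order:

- structural numbers $\lambda_-\le1/m\le\lambda_+$ and $\Gamma\ge2$, specified in Lemma 6;
- a small structural number $\eta$;
- a structural lower bound $\ell_0\ge1/\eta$ for $\ell$;
- $\varepsilon_0$, which may depend on $\ell$.

In this section $c$, $C$ and the constants in $O(\cdot)$ are structural and independent of $\eta$ and $\ell$. We use freely that a ball of radius $r\le4\ell$ has volume comparable to $r^d$ and satisfies the Poincaré inequality with a slightly larger ball on the right. Both facts follow from the Lipschitz charts by chaining.

For $\operatorname{dist}(x_i,x_j)\le10$ write $\alpha\sim\beta$ if $g=g'$, and $\alpha\approx\beta$ if $g\ne g'$. The blocks $B_{\alpha\beta}(v_\beta,w_\alpha)$ of (1.4) vanish for all other pairs.

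Let $z_\alpha(v)$ be the mean of $v_\alpha$ on $\omega_i$. The cone $\mathcal K(\eta,\Gamma)$, or $\mathcal K$ for short, consists of the $v\in\hat V$ with all $z_\alpha>0$ and

$$\|v_\alpha-z_\alpha\|_\alpha\le\eta z_\alpha,\qquad z_\alpha\le(1+\eta)z_\beta\ \text{ if }\alpha\sim\beta,\qquad z_\alpha\le\Gamma z_\beta\ \text{ if }\operatorname{dist}(x_i,x_j)\le\ell .$$

A subspace $W=\bigoplus W_\alpha$ of $\hat V$ is *admissible* if $W_\alpha\supset X_\alpha$ for all $\alpha$.

Fix $v,v^*\in\mathcal K$ and $\nu\in[\lambda_-/2,2\lambda_+]$. Let $z_\alpha,z_\alpha^*$ be the means of $v,v^*$, and put

$$\pi_\alpha=z_\alpha z_\alpha^*,\qquad\bar v_\alpha=v_\alpha/z_\alpha,\qquad\bar v^*_\alpha=v^*_\alpha/z^*_\alpha,\qquad\bar B_{\alpha\beta}=z_\beta z^*_\alpha\,(B_\nu)_{\alpha\beta}.$$

We normalize so that $\sum\pi_\alpha=1$. The weighted norms are

$$\|f\|_\pi^2=\sum\pi_\alpha\|f_\alpha\|_\alpha^2,\qquad\|x\|_\to=\|(x_\alpha/z_\alpha)\|_\pi,\qquad\|w\|_\leftarrow=\|(w_\alpha/z^*_\alpha)\|_\pi .$$

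We also need the nonnegative numbers

$$\varphi_{\alpha\beta}=z_\beta z_\alpha^*\int F_{gg'}\theta_i\theta_j,\qquad n_{\alpha\beta}=z_\beta z_\alpha^*\int(\nu F-P)_{gg'}\theta_i\theta_j\quad(\alpha\approx\beta).$$

Since $\bar v_\alpha$ and $\bar v^*_\alpha$ are within $\eta$ of $1$, and $1/\ell\le\eta$, we have

$$\begin{aligned}&\bar B_{\alpha\beta}=\pi_\alpha(Q_{\alpha\beta}+O(\eta))&&(\alpha\sim\beta),\\&\bar B_{\alpha\beta}=O(\ell^{-2}\pi_\alpha),\qquad\bar B_{\alpha\beta}(\bar v_\beta,\bar v^*_\alpha)=-n_{\alpha\beta}+O(\eta\ell^{-2}\pi_\alpha)&&(\alpha\approx\beta).\end{aligned} \tag{1.6}$$

For real numbers $\zeta_\alpha$ and a family $f\in\hat V$ with mean-zero components, write $\delta=\delta_{\alpha\beta}=\zeta_\beta-\zeta_\alpha$ and

$$\Delta_0^2=\|f\|_\pi^2+\sum_{\alpha\sim\beta}\pi_\alpha\delta^2,\qquad\Delta(\zeta,f)^2=\Delta_0^2+\ell^{-2}\sum_{\alpha\approx\beta}\pi_\alpha\delta^2 .$$

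**Lemma 2** *We have*

$$\Delta^2\le C\Big(\Delta_0^2+\sum_{\alpha\approx\beta}n_{\alpha\beta}\delta^2\Big),\qquad\ell^{-2}\sum\pi_\alpha\zeta_\alpha^2\le C\Big(\Delta^2+\sum\varphi_{\alpha\beta}\zeta_\beta^2\Big).$$

*In particular $\sum\varphi_{\alpha\beta}\ge c\ell^{-2}$.*

*Proof.* On a ball $B(x,3\ell)$ all products $z_\beta z^*_\alpha$ are comparable, so there we may drop the weights. Apply the Poincaré inequality to $\sum_i\zeta_{(i,g)}\theta_i$. It gives numbers $\bar\zeta_g$ such that

$$\ell^{-2}\sum_{x_i\in B(x,2\ell)}(\zeta_{(i,g)}-\bar\zeta_g)^2$$

is bounded by $C$ times the sum of $\delta^2$ over the pairs $\alpha\sim\beta$ in $B(x,3\ell)$.

For an edge of the graph in Assumption 1,

$$\ell^{d-2}(\bar\zeta_g-\bar\zeta_{g'})^2\le C\sum_{i,j}\int_{B(x,\ell)}(\nu F-P)_{gg'}\theta_i\theta_j\,(\bar\zeta_g-\bar\zeta_{g'})^2 .$$

On the right we replace $\bar\zeta_g-\bar\zeta_{g'}$ by $\zeta_{(i,g)}-\zeta_{(j,g')}$. The error is controlled by the preceding estimate. Since the graph is connected, all differences between groups are controlled.

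In the same way, the entry of $F$ with large mean controls one $\bar\zeta_{g'}$, and then all of them. Restore the weights and sum over a cover by balls $B(x,\ell)$ with bounded overlap. The last claim is the case $\zeta=1$, $f=0$. ∎

**Lemma 3** *The expression*

$$\mathcal D=\sum_{\alpha\sim\beta}\Big\{-\tfrac12\delta^2\bar B_{\alpha\beta}(\bar v_\beta,\bar v_\alpha^*)-\delta\big[\bar B_{\alpha\beta}(f_\beta,\bar v_\alpha^*)-\bar B_{\alpha\beta}(\bar v_\beta,f_\alpha)\big]+\bar B_{\alpha\beta}(f_\beta,f_\alpha)\Big\}$$

*satisfies $\mathcal D\ge c\Delta_0^2$.*

*Proof.* It suffices to consider one group. Let $\chi_l$ be the indicator of $B(x_l,14)$ divided by the sum of all these indicators. Then $Q=\sum_lQ^l$, where

$$Q^l(x,x)=\int\chi_l\,a_g\nabla Tx\cdot\nabla Tx+\sum_j\chi_l(x_j)\|x_{(j,g)}-Tx\|^2_{\omega_j}.$$

Each $Q^l$ is symmetric and nonnegative, annihilates $R1$, and involves only indices within a bounded distance of $x_l$. By the Poincaré inequality,

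$$Q^l(x,x)\ge c\min_{t\in\mathbb R}\sum_{\beta\sim(l,g)}\|x_\beta-t\|_\beta^2 .$$

In $\mathcal D$ replace $\bar v$ and $\bar v^*$ by $1$, and $\bar B_{\alpha\beta}$ by $\sum_l\pi_{(l,g)}Q^l_{\alpha\beta}$. By (1.6) this changes $\mathcal D$ by $O(\eta\Delta_0^2)$. Because $Q^l$ annihilates $R1$, the result equals

$$\sum_l\pi_{(l,g)}Q^l(\zeta+f,\zeta+f).$$

Constants are orthogonal to mean-zero functions in $H^1(\omega_i)$, so this is at least $c\Delta_0^2$. ∎

The next lemma takes the place of the minimum principle. Its test function is a discrete version of Picone's $vv^*/u$.

**Lemma 4** *Let $v,v^*$ be right and left null vectors of $B_\nu$ on some admissible space. Suppose that*

$$|B_\nu(v,w)|\le\rho\|w\|_\leftarrow,\qquad|B_\nu(x,v^*)|\le\rho\|x\|_\to\qquad\text{for all }x,w\in\hat V.$$

*Let $W$ be any admissible space, and let $u\in\mathcal K\cap W$ be a right null vector of $B_\sigma$ on $W$. Write $u_\alpha=e^{\zeta_\alpha}z_\alpha(\bar v_\alpha+f_\alpha)$ with $f_\alpha$ of mean zero. Then for some $M\in[c\ell^{-2},C\ell^{-2}]$,*

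$$(\sigma-\nu)M+c\,\Delta(\zeta,f)^2\le C\big(\rho^2+\operatorname{dist}_\to(v,W)^2+\operatorname{dist}_\leftarrow(v^*,W)^2\big). \tag{1.7}$$

*The same holds for a left null vector, with $v$ and $v^*$ exchanged.*

*Proof.* Let $\Pi_\alpha$ be the orthogonal projection onto $W_\alpha$, and test with

$$w_\alpha=e^{-\zeta_\alpha}z_\alpha^*\,\Pi_\alpha(\bar v_\alpha^*-f_\alpha).$$

Since $\bar v_\alpha+f_\alpha\in W_\alpha$,

$$\Pi_\alpha(\bar v^*_\alpha-f_\alpha)=\bar v_\alpha^*-f_\alpha-r_\alpha,\qquad r_\alpha=(I-\Pi_\alpha)(\bar v_\alpha+\bar v^*_\alpha).$$

The norm $\|r\|_\pi$ is at most the sum of the two distances in (1.7). By the definition of the cone, $|\delta|\le2\eta$ for $\alpha\sim\beta$ and $|\delta|\le2\log\Gamma$ for $\alpha\approx\beta$.

The equation for $u$ gives $B_\nu(u,w)=(\sigma-\nu)M$ with $M=\hat F(u,w)$. Both $\bar v_\beta+f_\beta$ and $\Pi_\alpha(\bar v_\alpha^*-f_\alpha)$ are $1+O(\eta)$. Hence

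$$M=\sum e^{\delta}\varphi_{\alpha\beta}+O(\eta\ell^{-2}),$$

and Lemma 2 gives the bounds on $M$.

Each single component of $v$ or $v^*$ is a test function for the equations defining $v$ and $v^*$. So the array $\bar B_{\alpha\beta}(\bar v_\beta,\bar v_\alpha^*)$ has zero row and column sums, and its sums against $1$ and against $\delta$ vanish. Omitting subscripts, we obtain

$$\begin{aligned}B_\nu(u,w)={}&\sum(e^\delta-1-\delta)\bar B(\bar v,\bar v^*)+\sum(e^\delta-1)\big[\bar B(f,\bar v^*)-\bar B(\bar v,f+r)\big]\\&-\sum e^\delta\bar B(f,f+r)+\sum\big[\bar B(f,\bar v^*)-\bar B(\bar v,f+r)\big].\end{aligned}$$

The last sum is at most $\rho(2\|f\|_\pi+\|r\|_\pi)$. In the first three sums, the pairs $\alpha\sim\beta$ contribute

$$-\mathcal D+O(\eta\Delta_0^2+\Delta_0\|r\|_\pi).$$

By (1.6), the pairs $\alpha\approx\beta$ contribute at most

$$-c\sum n_{\alpha\beta}\delta^2+C\eta\Delta^2+C\ell^{-1}(\Delta^2+\|r\|_\pi^2).$$

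Lemmas 2 and 3 and Young's inequality give (1.7) for small $\eta$. Transposition preserves (1.6), which gives the statement for left vectors. ∎

**Lemma 5** *If $v,v^*\in\mathcal K\cap W$ are right and left null vectors of $B_\nu$ on an admissible space $W$, then $\nu$ is algebraically simple and the pencil on $W$ has no eigenvalue in $[0,\nu)$.*

*Proof.* Write a real $x\in W$ as $x_\alpha=z_\alpha(\zeta_\alpha\bar v_\alpha+f_\alpha)$ with $f_\alpha$ of mean zero. Put $x^\sharp_\alpha=z^*_\alpha(\zeta_\alpha\bar v^*_\alpha+f_\alpha)$, so that $x^\sharp\in W$.

Test the equations for $v$ and $v^*$ with the components of $v^*$, $v$ and $f$. This shows that $B_\nu(x,x^\sharp)$ is the sum defining $\mathcal D$, extended over all pairs. By (1.6),

$$B_\nu(x,x^\sharp)\ge\mathcal D+\tfrac12\sum_{\alpha\approx\beta}n_{\alpha\beta}\delta^2-C\eta\Delta^2 .$$

With $Z=\ell^{-2}\sum\pi_\alpha\zeta_\alpha^2$ we also have

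$$\hat F(x,x^\sharp)=\sum\varphi_{\alpha\beta}\zeta_\alpha\zeta_\beta+O(\eta(Z+\Delta^2)).$$

Let $0\le t\le\nu$. For $\alpha\approx\beta$ we have $t\varphi_{\alpha\beta}\le n_{\alpha\beta}$, and for $\alpha\sim\beta$ the terms $\varphi_{\alpha\beta}\delta^2$ sum to $O(\eta\Delta^2)$. Using $\tfrac38\delta^2+\zeta_\alpha\zeta_\beta\ge\tfrac14(\zeta_\alpha^2+\zeta_\beta^2)$, we find

$$B_{\nu-t}(x,x^\sharp)\ge\mathcal D+\tfrac18\sum n_{\alpha\beta}\delta^2+\tfrac t4\sum\varphi_{\alpha\beta}\zeta_\beta^2-C\eta(\Delta^2+tZ)\ge c(\Delta^2+tZ).$$

The last step uses Lemmas 2 and 3.

For $t>0$ this shows that $B_{\nu-t}$ is nonsingular on $W$. For $t=0$ a null vector has $\Delta=0$, so it is a multiple of $v$. Finally $\hat F(v,v^*)=\sum\varphi_{\alpha\beta}+O(\eta\ell^{-2})>0$, which excludes a Jordan chain. ∎

## 1.5 The principal eigenvalue of the coarse problem

We show that every admissible space has eigenvectors in the cone. Replace $\Lambda$ by $2\Lambda$. Then Assumption 1 also holds, for $0\le t\le1$, for the coefficients

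$$a_g,\qquad tb_g,\qquad t\gamma_g,\qquad tP+(1-t)\ell^{-2}I,\qquad tF+(1-t)\ell^{-2}\mathbf 1\mathbf 1^T. \tag{1.8}$$

We need three standard estimates. Let $0\le\sigma\le2\lambda_+$ and $1\le r\le\ell$. Let $\psi$ be a weak solution in $B(x,2r)$ of (1.1) with $\lambda=\sigma$, or of its adjoint, including the boundary condition. Write $B_r=B(x,r)$, and let $[\,\cdot\,]_r$ be the mean on $B_r$. With structural $C$ and $\vartheta\in(0,1]$:

- **(R1)** $\sup_{B_{r/2}}|\psi|\le C[|\psi|]_r$, and $\operatorname{osc}_{B_{r'}}\psi\le C(r'/r)^\vartheta[|\psi|]_r$ for $r'\le r/2$.
- **(R2)** If all components are nonnegative in $B_{2r}$, then $[\psi_g]_r\le C\inf_{B_r}\psi_g$.
- **(R3)** For every constant $t$,
$$\sup_{B_{r/2}}|\psi_g-t|+r[|\nabla\psi_g|^2]_{r/2}^{1/2}\le C\Big([|\psi_g-t|^2]_r^{1/2}+\frac r\ell\sup_{B_r}|\psi|\Big).$$

These are the local boundedness, Hölder, weak Harnack and Caccioppoli estimates; see [GT01, Theorems 8.17, 8.18, 8.22]. Moser's iteration applies to all components at once, because the coupling has order zero. In (R2) each component is a supersolution of a scalar equation. At the boundary one flattens and reflects (cf. [Nit11]), and the Robin term becomes a pair of bounded first-order terms.

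The next lemma is a version, for Galerkin solutions, of the Harnack inequality for cooperative systems (cf. [AGM99]).

**Lemma 6** *The constants can be chosen so that the following holds. Let $W$ be admissible and $\sigma\in[\lambda_-/2,2\lambda_+]$. Let $u,u^*\in\mathcal K(\eta,\Gamma)\cap W$ be right and left null vectors of $B_\sigma$ on $W$. Then $\sigma\in[\lambda_-,\lambda_+]$ and $u,u^*\in\mathcal K(\eta/2,\Gamma/2)$.*

*Proof.* Here $z_\alpha=z_\alpha(u)$. The symbol $o(1)$ denotes a quantity that tends to zero with $\varepsilon_0$, uniformly once the structural data, $\Gamma$, $\eta$ and $\ell$ are fixed.

*Step 1: approximation by a function in $H^1$.* The form

$$S(x,w)=Q(x,w)+\int_\Omega Tx\cdot Tw$$

is symmetric, bounded and coercive on $\hat V$, with structural constants. For data $f$, let $G_Wf\in W$ solve $S(G_Wf,w)=\langle f,Tw\rangle$ for $w\in W$. Let $Gf\in H^1(\Omega)^m$ solve $s(Gf,w)=\langle f,w\rangle$, and let $G_hf\in V_h^m$ be its Galerkin approximation.

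We have $G_{\hat V}f=RG_hf$. Céa's lemma and part 2 of Assumption 2 give $\|G_Wf-RG_hf\|\le C\varepsilon|f|$. With part 1,

$$\|(G_Wf)_\alpha-(Gf)_g\|_\alpha\le C\varepsilon_0|f| .$$

Suppose that $f$ is supported in $B(x_j,1)$. Then both terms on the left are at most $Ce^{-2\kappa\operatorname{dist}(x_i,x_j)}|f|$, for a structural $\kappa>0$. For $G_W$ this is the decay of the inverse of a banded well-conditioned matrix [DMS84]. For $G$ it follows by testing with $e^{4\kappa\operatorname{dist}(\cdot,x_j)}Gf$. Take the geometric mean of the two bounds and decompose a general $f$. This gives

$$\|(G_Wf)_\alpha-(Gf)_g\|_\alpha\le C\varepsilon_0^{1/2}\sum_je^{-\kappa\operatorname{dist}(x_i,x_j)}|f|_{B(x_j,1)}. \tag{1.9}$$

The equation for $u$ says that $u=G_Wf$, where $\langle f,w\rangle=\int_\Omega Tu\cdot w-k_\sigma(Tu,w)$. Put $y=Gf$. In the cone, $z_\beta\le\Gamma^{2+2\operatorname{dist}(x_i,x_j)/\ell}z_\alpha$. For large $\ell$ the series in (1.9) is therefore dominated by a constant times $z_\alpha$, and

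$$\|u_\alpha-y_g\|_\alpha=o(1)z_\alpha,\qquad A_\sigma(y,w)=\int_\Omega(Tu-y)\cdot w-k_\sigma(Tu-y,w). \tag{1.10}$$

Since $Tu-y$ is $o(1)z_\alpha$ on $\omega_i$ by the first estimate and Assumption 2, the residual of $y$ is locally $o(1)z_\alpha$. In detail, $Tu-G_hf=T(u-RG_hf)$, and the proof of (1.9) applies equally with $G_h$ in place of $G$.

*Step 2: positive local solutions.* Choose $r=r_0\ell$, with structural $r_0\le1/8$, so that $A_\sigma$ is coercive on functions supported in a ball of radius $8r$. Correct $y$ by such a function on $B(x_i,8r)$. This gives an exact solution $\psi^i$ in that ball, with $\|\psi^i-y\|_\Omega=o(1)z_\alpha$.

For $x_j\in B(x_i,4r)$, apply (R1) with radius 4 and (R3) with radius 2. On $B(x_j,1)$ we obtain

$$|\psi^i_g-z_{(j,g)}|\le C(\eta+\Gamma/\ell+o(1))z_{(j,g)}\le\tfrac14z_{(j,g)} .$$

Thus $\psi^i$ is positive on $B(x_i,2r)$. The function $Y=\sum_i\theta_i\psi^i$ satisfies $\frac12z_\alpha\le Y_g\le2z_\alpha$ on $B(x_i,1)$. On that ball it differs from $y$ and from $Tu$ by $o(1)z_\alpha$ in $H^1$.

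*Step 3: bounds for $\sigma$.* Testing the equation for $u$ with $R\mathbf 1$ gives $A_\sigma(Tu,\mathbf 1)=0$. Replace $Tu$ by $Y$ and use part 2 of Assumption 1. We get $\sigma\ge(m\Lambda^2)^{-1}-o(1)$, so we take $\lambda_-=(2m\Lambda^2)^{-1}$.

Let $\chi=1$ on $B(x,3\ell)$, $\chi=0$ outside $B(x,4\ell)$, and $|\nabla\chi|\le1/\ell$. Put $L_g=\log Y_g$ and test $A_\sigma(Y,\cdot)$ with $\chi^2/Y_g$ in group $g$. By (1.10) the result is $o(1)$. Young's inequality then gives

$$\int\chi^2|\nabla L_g|^2+\sigma\sum_{g'}\int\chi^2F_{gg'}e^{L_{g'}-L_g}+\sum_{g'\ne g}\int\chi^2|P_{gg'}|e^{L_{g'}-L_g}\le C\ell^{d-2}. \tag{1.11}$$

In (1.11), and in the rest of this step, $C$ depends only on $d$, $m$ and $\Lambda$, and not on $\lambda_+$ or $\Gamma$.

Let $\bar L_g$ be the mean of $L_g$ on $B(x,2\ell)$. By the Poincaré inequality, the mean of $|L_g-\bar L_g|^2$ on that ball is at most $C$. For an edge of the graph in Assumption 1, apply Jensen's inequality to (1.11), with the probability measure proportional to $F_{gg'}-P_{gg'}$ on $B(x,\ell)$. Its density is at most $C\ell^{-d}$, and $\sigma\ge\lambda_-/2$. Hence $\bar L_{g'}-\bar L_g\le C$. Strong connectivity gives

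$$|\bar L_g-\bar L_{g'}|\le C\qquad\text{for all }g,g' .$$

The same argument with the large entry of $F$ now gives $\sigma\le C$. This defines $\lambda_+\geq1$.

*Step 4: improvement of the cone.* Let $x_i\in B(x,\ell)$. The mean of $\log\psi^i_g$ on $B(x_i,r)$ differs from that of $L_g$ by $o(1)$. So it is within a structural constant of $\bar L_1$.

The exponential of this mean lies between the infimum and the mean of $\psi^i_g$. By (R2), both are comparable to $e^{\bar L_1}$. By (R1), every component of $\psi^i$ is then comparable to $e^{\bar L_1}$ on $B(x_i,r/2)$, and so is $z_{(i,g)}$.

The constants here do not depend on $\Gamma$, $\eta$ or $\ell$. We choose $\Gamma$ so that all ratios of these means are at most $\Gamma/2$.

Finally, (R1) and (R3) give a constant $t$ comparable to $z_{(i,g)}$ with

$$\|\psi^i_g-t\|_{B(x_i,13)}\le C\ell^{-\vartheta}t .$$

Therefore $\|u_\beta-t\|_\beta\le(C\ell^{-\vartheta}+o(1))t$ for all $\beta\sim(i,g)$. For large $\ell$ and small $\varepsilon_0$ this gives the remaining conditions of $\mathcal K(\eta/2,\Gamma/2)$.

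The argument for $u^*$ is the same with the adjoint system. The lower bound for $\sigma$ is already known and need not be repeated. ∎

**Proposition 1** *On every admissible space the pencil has a smallest positive eigenvalue. It is algebraically simple, lies in $[\lambda_-,\lambda_+]$, and has right and left eigenvectors in $\mathcal K$.*

*Proof.* Consider the set of $t\in[0,1]$ for which the pencil with coefficients (1.8) has an eigenvalue in $[\lambda_-/2,2\lambda_+]$ with both eigenvectors in $\mathcal K$.

This set contains $t=0$, with eigenvalue $1/m$ and eigenvectors $R\mathbf 1$. It is closed: the space is finite dimensional, and the ratio bounds keep the means of normalized vectors away from zero. It is open: by Lemma 5 the eigenvalue is simple, so it and its eigenvectors continue in $t$, and by Lemma 6 they satisfy all the defining inequalities strictly.

Hence the set contains $t=1$. Lemmas 5 and 6 give the remaining claims. ∎

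## 1.6 Convergence of the iteration

We now prove Theorem 1. Constants may depend on $\ell$ from here on. By Proposition 1 the algorithm is well defined, and the vectors $u^k,u^{k*},Ru_h,Ru_h^*$ may be taken in $\mathcal K$.

*A reference pair.* Let $W'$ be any admissible space, and let $(\nu,v,v^*)$ be its eigenvalue and eigenvectors from Proposition 1. All weighted norms refer to this pair.

As in Sloan's iterated Galerkin method [Slo76], define $y\in V_h^m$ by

$$s(y,w)=\int_\Omega Tv\cdot w-k_\nu(Tv,w)\qquad\text{for all }w\in V_h^m .$$

Define $y^*$ from $v^*$ in the same way, using the adjoint form. Then

$$S(v-Ry,w)=B_\nu(v,w)\quad(w\in\hat V),\qquad A_\nu(y,w)=\int_\Omega(Tv-y)\cdot w-k_\nu(Tv-y,w)\quad(w\in V_h^m). \tag{1.12}$$

Put

$$\rho=\|v-Ry\|_\to+\|v^*-Ry^*\|_\leftarrow,\qquad D_k=\operatorname{dist}_\to(Ry,W^k)+\operatorname{dist}_\leftarrow(Ry^*,W^k).$$

The form $S$ does not couple different groups, and the weights $z^*_\alpha/z_\alpha$ change by a factor $1+O(\eta)$ between neighbours. Hence

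$$|S(x,w)|\le C\|x\|_\to\|w\|_\leftarrow,\qquad S\big(x,(z^*_\alpha x_\alpha/z_\alpha)_\alpha\big)\ge c\|x\|^2_\to .$$

Multiplying the components by these weights preserves every admissible space. So Céa's lemma holds in the weighted norms, and we obtain three facts:

- The residual hypothesis of Lemma 4 holds with $C\rho$.
- $\|Ry\|_\to+\|Ry^*\|_\leftarrow\le C$. Part 2 of Assumption 2 then gives $D_0\le C\varepsilon$.
- $\rho=0$ if $W'=\hat V$, and $\rho\le CD_n$ if $W'=W^n$.

*The coarse step.* Let $\Delta_k$ be the sum of the quantities $\Delta$ that Lemma 4 assigns to $u^k$ and $u^{k*}$. That lemma gives

$$\sigma_k-\nu\le C(D_k^2+\rho^2),\qquad\Delta_k^2\le C(D_k^2+\rho^2+|\sigma_k-\nu|). \tag{1.13}$$

*The local step.* Let $\zeta,f$ describe $u^k$ as in Lemma 4, and let $c_i=e^{-\zeta_{(i,1)}}$. If $x_j$ is within distance 10 of $x_i$, then

$$\|v_\beta-c_iu^k_\beta\|_\beta\le Cz_\beta\big(|\zeta_\beta-\zeta_{(i,1)}|+\|f_\beta\|_\beta\big).$$

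Since $T$ is local and all groups have comparable weights $t_i^2=z^*_{(i,1)}/z_{(i,1)}$,

$$\sum_it_i^2\,\|Tv-c_iTu^k\|^2_{B(x_i,6)}\le C\Delta_k^2 . \tag{1.14}$$

Put $p_i=y-c_iTu^k$ and

$$N_i=\|p_i\|_{B(x_i,6)}+\|y-Tv\|_{B(x_i,6)}+|\sigma_k-\nu|\,\|y\|_{\Omega_i}.$$

By (1.12), $|A_{\sigma_k}(y,w)|\le CN_i|w|$ for $w\in V_i^m$. For the exact correction $d_i$, equation (1.3) gives

$$s(c_id_i,w)=A_{\sigma_k}(p_i,w)-A_{\sigma_k}(y,w),$$

$$s(p_i-c_id_i,w)=\int_\Omega p_i\cdot w-k_{\sigma_k}(p_i,w)+A_{\sigma_k}(y,w).$$

The first identity gives $\|c_id_i\|_\Omega\le CN_i$. The right side of the second is at most $CN_i|w|$. So part 2 of Assumption 2 applies to each component of

$$p_i-c_id_i=y-c_i(Tu^k+d_i).$$

An inexact local solve adds an error of at most $C\varepsilon N_i$. Thus $y_g|_{\omega_i}$ is within $C\varepsilon N_i$ of $W^{k+1}_{(i,g)}$.

Sum with the weights $t_i^2$, use (1.14), and repeat the argument for the adjoint. Since $|\sigma_k-\nu|\le\lambda_+$, we get

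$$D_{k+1}^2\le C\varepsilon^2(\Delta_k^2+\rho^2+|\sigma_k-\nu|).$$

Combine this with (1.13) and $D_0\le C\varepsilon$. For a suitable $q=C\varepsilon^2\le1/2$,

$$D_n^2\le q^{n+1}+\sum_{k<n}q^{n-k}\big(\rho^2+|\sigma_k-\nu|\big). \tag{1.15}$$

The number $q$ does not depend on the reference space $W'$.

*Two choices of the reference.* Put

$$e_k=|\sigma_k-\lambda_h|,\qquad E_n=q^{n+1}+\sum_{k<n}q^{n-k}e_k .$$

First take $W'=\hat V$. Then $\nu=\lambda_h$ and $\rho=0$, and (1.13) and (1.15) give

$$\sigma_n-\lambda_h\le CE_n . \tag{1.16}$$

For a self-adjoint definite problem this would suffice, because Ritz values lie above $\lambda_h$. Here $\sigma_n$ may lie below $\lambda_h$, and its eigenvectors may be concentrated where the exact ones are negligible.

We therefore take $W'=W^n$, so that $\nu=\sigma_n$. From $\rho\le CD_n$, (1.15) and $|\sigma_k-\sigma_n|\le e_k+e_n$,

$$\rho^2\le CE_n+Cq(\rho^2+e_n).$$

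For small $\varepsilon_0$ this gives $\rho^2\le CE_n+Cqe_n$. Now apply Lemma 4 with $W=\hat V$ and $u=Ru_h$. Both distances in (1.7) vanish, so

$$\lambda_h-\sigma_n\le C\rho^2\le CE_n+Cqe_n . \tag{1.17}$$

For small $\varepsilon_0$, (1.16) and (1.17) give $e_n\le C_1E_n$ for all $n\ge0$. Since $E_0=q$ and $E_{n+1}=q(E_n+e_n)$,

$$E_n\le(1+C_1)^nq^{n+1}.$$

This proves the first estimate in (1.5).

For the second, return to $W'=\hat V$. Then $Tv=u_h$, and (1.13) and (1.15) give $\Delta_n^2\le CE_n$. The norms $\|u_h\|_{\omega_i}$ and $\|u_h^*\|_{\omega_i}$ are comparable to $z_{(i,1)}$ and $z^*_{(i,1)}$. So (1.14) is the required bound, and the adjoint bound follows in the same way. Enlarging $C$ and then decreasing $\varepsilon_0$ completes the proof of Theorem 1. ∎
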